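# Nested sampling as Rao–Blackwellised Monte Carlo estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walter proved that non-truncated nested sampling with $N$ particles and weights $(1-1/N)^i$ is unbiased, never has a larger variance than the mean of $N$ independent samples, and has a finite variance under a moment of order $1+1/N$. We give a short, self-contained proof of this theorem. It rests on one identity: the estimator is the conditional expectation of the average of the $N$ initial particles, given the sequence of discarded values. Unbiasedness and the comparison with Monte Carlo then need no computation, and the comparison extends to every convex loss. The identity also gives the exact variance, with no use of Poisson processes. We apply the same argument to the randomly truncated estimator and to heavy-tailed random variables.

## 1 Introduction

Nested sampling (Skilling 2006) estimates the mean $m=\mathrm E[X]$ of a non-negative random variable, typically a likelihood evaluated at a draw from the prior. It starts from $N$ independent copies of $X$ and repeatedly replaces the smallest one by a draw conditioned to exceed it. The discarded values $X_1<X_2<\cdots$ serve as quadrature nodes for

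$$m=\int_0^\infty \mathrm P[X>x]\,dx .$$

Chopin and Robert (2010) showed that the error is asymptotically Gaussian under smoothness assumptions.

The same particle system is used in rare event simulation, where it is analysed as a time-changed Poisson process (Guyader et al 2011; Huber and Schott 2011). From this description Walter (2017) obtained his main result. With weights $(1-1/N)^i$, the non-truncated, or *ideal*, estimator $\widehat m$ is unbiased, its variance is at most that of classical Monte Carlo, and its variance is finite for large $N$ whenever $X$ has a moment of some order $k>1$. His proof expresses the variance as a double integral, using the independent increments and the generating function of the Poisson process. An analytic inequality then compares this integral with the Monte Carlo variance. Unbiasedness has been established for other splitting schemes by Bréhier et al (2015, 2016), and for a sequential Monte Carlo form of nested sampling by Salomone et al (2018).

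Our aim is a simpler proof of Walter's theorem. Let $\widehat m_{MC}$ be the average of the $N$ *initial* particles. We show that

$$\widehat m=\mathrm E\left[\widehat m_{MC}\mid X_1,X_2,\dots\right]. \tag{1}$$

The reason is that the discarded values carry no information on which particle was replaced at each step. A given initial particle therefore survives $i$ steps with conditional probability $(1-1/N)^i$, which is Walter's weight.

To our knowledge identity (1) is new, but its ingredients are classical. Conditioning an estimator is the Rao–Blackwell device (Blackwell 1947; Casella and Robert 1996). Single-particle runs are merged by Skilling (2006) and recovered from a full run by Higson et al (2018). Lemma 1 below is a form of the colouring property of Poisson processes (Kingman 1993), proved here directly from the definition of the algorithm. Bounding the variance of a conditional expectation by symmetry is familiar from work on maximal correlation (Yu 2008; Bücher and Staud 2024).

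As in Walter's theorem, conditional sampling is exact, and the estimators are compared at equal $N$ rather than at equal cost. We do not revisit his tuning of the computational budget.

Section 2 states the identity and the theorem. Section 3 deals with truncation and Section 4 with heavy tails. The proofs are in the Appendix, and the first three of them form the whole proof of the theorem.

## 2 Ideal estimator

Throughout, $X$ is non-negative, with law $\mu$, continuous *cdf* and finite mean $m$. We write $p_x=\mathrm P[X>x]$, fix an integer $N\ge2$ and set $\rho=1-1/N$. Variances may be infinite.

### 2.1 Labelled random walks

**Definition 1 (Increasing random walk).** An increasing random walk is a Markov chain whose first state has law $\mu$ and which moves from $y$ according to $\mu(\,\cdot\cap(y,\infty))/p_y$.

Take $N$ independent such walks and let $\xi_1,\dots,\xi_N$ be their first states. Since $\mu$ has no atom, almost surely $p_y>0$ at every state $y$ and no two states coincide.

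At step $n=1,2,\dots$, record the smallest of the $N$ current states as $X_n$ and the index of its walk as the *label* $J_n$, then move that walk. This is the nested sampling algorithm. Let $\mathcal F=\sigma(X_1,X_2,\dots)$.

**Lemma 1 (Law of the labels).** *Let $L_1,\dots,L_N$ be the current states after $n$ steps. Then $(J_1,\dots,J_n)$ is uniform on $\{1,\dots,N\}^n$ and independent of $(X_1,\dots,X_n,L_1,\dots,L_N)$. Consequently the labels $J_1,J_2,\dots$ are iid uniform and independent of $\mathcal F$.*

In particular every label occurs infinitely often, so $(X_n)_{n\ge1}$ lists all the states of all the walks in increasing order.

### 2.2 The estimator as a conditional expectation

Let $M_x^j$ be the number of states of walk $j$ in $[0,x]$, and let

$$M_x=M_x^1+\dots+M_x^N=\operatorname{card}\{n\ge1: X_n\le x\}.$$

With $X_0=0$ and $\rho^\infty=0$, Walter's estimators of $p_x$ and $m$ are

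$$\widehat p_x=\rho^{M_x},\qquad \widehat m=\int_0^\infty\widehat p_x\,dx=\sum_{i\ge0}(X_{i+1}-X_i)\rho^i=\frac1N\sum_{i\ge1}\rho^{i-1}X_i .$$

The $\xi_j$ are *iid* with law $\mu$, so the classical Monte Carlo estimator can be realised within the same run:

$$\widehat m_{MC}=\frac1N\sum_{j=1}^N\xi_j .$$

**Proposition 1 (Rao–Blackwell identity).** *For every $j$ and every $x\ge0$,*

$$\widehat p_x=\mathrm P[\xi_j>x\mid\mathcal F], \tag{2}$$

*and $\widehat m=\mathrm E[\widehat m_{MC}\mid\mathcal F]$.*

### 2.3 Comparison with classical Monte Carlo

The following theorem gathers Propositions 2–4 and Corollary 1 of Walter (2017).

**Theorem 1 (Statistical properties of $\widehat m$).** *For every $N\ge2$:*

1. $\mathrm E[\widehat m]=m$;
2. $\operatorname{var}[\widehat m]\le\operatorname{var}[\widehat m_{MC}]=\operatorname{var}[X]/N$;
3. $\displaystyle\operatorname{var}[\widehat m]=2\int_0^\infty\!\!\int_0^x p_x\,p_y^{1-1/N}\,dy\,dx-m^2$;
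4. $\displaystyle\operatorname{var}[\widehat m]\le\frac2r\,\mathrm E[X^r]^{2/r}$, *where $r=1+1/N$.*

*In particular, if $\mathrm E[X^{1+\varepsilon}]<\infty$ for some $\varepsilon>0$, the variance is finite for all $N\ge1/\varepsilon$.*

The two proofs compare as follows.

| | Walter (2017) | This paper |
|---|---|---|
| Starting point | Poisson representation of the walks (quoted) | Lemma 1 (proved) |
| Item 1 | Poisson generating function | Tower property |
| Item 2 | Item 3, then monotonicity of $p\,[N(p^{-1/N}-1)+1]$ | Conditioning reduces variance |
| Item 3 | Independent increments and generating function | Identity (2) and independence of the walks |
| Item 4 | Hölder's inequality applied to item 3 | The same step |

Since item 2 no longer depends on a formula for the variance, it holds for other losses too.

**Corollary 1 (Convex order).** *For every convex $\varphi:\mathbb R\to\mathbb R$, one has $\mathrm E[\varphi(\widehat m)]\le\mathrm E[\varphi(\widehat m_{MC})]$.*

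*Remark 1.* Lemma 1 does not use the sign of $X$. For an integrable real-valued $X$ with continuous *cdf*, the proofs apply to $\int_0^\infty\widehat p_x\,dx$, with $X$ and the $\xi_j$ replaced by their positive parts in the conclusions. The negative part is treated through $-X$.

## 3 Randomised unbiased estimator

To obtain a finite sum, Walter uses the random truncation of McLeish (2011) and Rhee and Glynn (2015). Let $T$ be a non-negative integer-valued random variable, independent of the walks, with $\beta_i=\mathrm P[T\ge i]>0$ for all $i$. Set

$$\widehat Z=\sum_{i=0}^{T}(X_{i+1}-X_i)\frac{\rho^i}{\beta_i}.$$

From here on, $\iint$ denotes integration over $\{(x,y):0<y<x,\ p_x>0\}$. For real $\gamma>0$ put

$$V(\gamma)=2\iint p_x\,p_y^{1-1/\gamma}\,dy\,dx-m^2,$$

so that $\operatorname{var}[\widehat m]=V(N)$. The argument for item 3 also gives Propositions 5–6 and Corollary 2 of Walter (2017).

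**Proposition 2 (Statistical properties of $\widehat Z$).** *One has $\mathrm E[\widehat Z]=m$ and*

$$\operatorname{var}[\widehat Z]=\sum_{i\ge0}\frac{q_{i,N}}{\beta_i}-m^2,\qquad q_{i,N}=2\rho^{2i}\iint p_x\,p_y^{N-1}\frac{(-N\log p_y)^i}{i!}\,dy\,dx .$$

*If $\beta_i=e^{-\beta i}$ with $\beta>0$, then*

$$\operatorname{var}[\widehat Z]=V(\gamma),\qquad \gamma=\frac{N}{1+(e^\beta-1)(N-1)^2}.$$

*The choice $e^\beta=N^2/(N^2-1)$ gives $\gamma=(N+1)/2$. With this choice, if $\mathrm E[X^k]<\infty$ for some $k>1$, then $\operatorname{var}[\widehat Z]/\operatorname{var}[\widehat m]\to2$ as $N\to\infty$.*

*Remark 2.* One can also stop after a fixed number $n$ of steps and add the remaining particles, as Skilling (2006) suggests. We have $\xi_j=X_i$ if label $j$ first occurs at step $i\le n$, and $\xi_j=L_j$ if it has not yet occurred. Lemma 1 therefore gives

$$\frac1N\sum_{i=1}^n\rho^{i-1}X_i+\frac{\rho^n}{N}\sum_{j=1}^NL_j=\mathrm E\left[\widehat m_{MC}\mid X_1,\dots,X_n,L_1,\dots,L_N\right].$$

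This finite estimator thus satisfies items 1 and 2 of Theorem 1 for every $n$.

## 4 Application to heavy-tailed random variables

When $\operatorname{var}[X]=\infty$, item 2 says nothing, but Corollary 1 still transfers error bounds from Monte Carlo to $\widehat m$. The moment condition of item 4 can also be weakened.

**Proposition 3 (Moment conditions).**

*(a) For $1\le k\le2$, one has $\mathrm E|\widehat m-m|^k\le2N^{1-k}\,\mathrm E|X-m|^k$.*

*(b) Let $s=2N/(2N-1)$. If $\mathrm E[X^s]<\infty$, then $\operatorname{var}[\widehat m]<\infty$. No smaller exponent has this property.*

The exponent $s$ is the threshold that Walter found for the Pareto laws $p_x=1\wedge x^{-a}$, $a>1$.

*Remark 3.* The factor 2 in Proposition 2 is a limit. Walter's Corollary 2 states it as an approximation, but his discussion also calls it an upper bound, which it is not in general. For a Pareto law, $m=a/(a-1)$ and direct integration gives $V(\gamma)=m(m-1)^2/(2\gamma-m)$ when $2\gamma>m$, as in his Proposition 13. For $N+1>m$ the ratio of the variances is then $(2N-m)/(N+1-m)$, which exceeds 2 when $a<2$.

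## 5 Conclusion

Ideal nested sampling is classical Monte Carlo averaged over all the ways of assigning the discarded values to the particles. Its weights are the survival probabilities of an initial particle under this assignment. This accounts for its unbiasedness, its advantage under every convex loss and the exponent $1-1/N$ in its variance. The argument relies on exact conditional sampling, and Lemma 1 is not claimed for Markov chain approximations.

## Appendix

Exchanges of integrals and expectations involve only non-negative terms and follow from Tonelli's theorem.

**Proof of Lemma 1.** By Definition 1, the first $i+1$ states of a walk have law

$$\frac{\mu(du_1)}{p_{u_1}}\cdots\frac{\mu(du_i)}{p_{u_i}}\,\mu(du_{i+1})\qquad\text{on } u_1<\dots<u_{i+1}. \tag{3}$$

Fix a word $(j_1,\dots,j_n)$ and values $x_1<\dots<x_n<\min_j\ell_j$. The algorithm produces the labels $j_k$, the recorded values $x_k$ and the current states $\ell_j$ exactly when each walk $j$ begins with those $x_k$ for which $j_k=j$, followed by $\ell_j$. Multiplying (3) over the $N$ independent walks gives, on this domain,

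$$\mathrm P\left[J_k=j_k,\ X_k\in dx_k\ (k\le n);\ L_j\in d\ell_j\ (j\le N)\right]=\prod_{k=1}^n\frac{\mu(dx_k)}{p_{x_k}}\prod_{j=1}^N\mu(d\ell_j).$$

Neither the domain nor the right-hand side depends on the word, which proves the first claim. The second follows because $n$ is arbitrary. ∎

**Proof of Proposition 1.** We have $\xi_j>x$ exactly when none of the first $M_x$ labels equals $j$. Since $M_x$ is $\mathcal F$-measurable, Lemma 1 gives this event the conditional probability $\rho^{M_x}$, which is (2). Integrating over $x$ yields $\widehat m=\mathrm E[\xi_j\mid\mathcal F]$. Now average over $j$. ∎

**Proof of Theorem 1.** Items 1 and 2 follow from Proposition 1, because conditional expectation preserves the mean and does not increase the variance.

For item 3, let $y\le x$. By (2), $\widehat p_y$ has mean $p_y$. It is the product of the $N$ *iid* non-negative factors $\rho^{M_y^j}$, so each factor has mean $p_y^{1/N}$. The event $\{\xi_1>x\}$ forces the first factor to equal 1 and is independent of the others. Using (2) and the $\mathcal F$-measurability of $\widehat p_y$,

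$$\mathrm E[\widehat p_x\,\widehat p_y]=\mathrm E\left[\mathbf 1_{\xi_1>x}\,\widehat p_y\right]=p_x\,p_y^{1-1/N}. \tag{4}$$

Item 3 follows, since $\widehat m^2=2\int_0^\infty\int_0^x\widehat p_x\,\widehat p_y\,dy\,dx$.

Item 4 is deduced as in Walter (2017). Hölder's inequality gives $\int_0^xp_y^{1-1/N}dy\le x^{1/N}m^{1-1/N}$ and $m\le\mathrm E[X^r]^{1/r}$. Hence

$$\operatorname{var}[\widehat m]\le2m^{2-r}\int_0^\infty x^{r-1}p_x\,dx=\frac2r\,m^{2-r}\,\mathrm E[X^r]\le\frac2r\,\mathrm E[X^r]^{2/r}.\qquad∎$$

**Proof of Corollary 1.** Apply the conditional Jensen inequality to (1). ∎

**Proof of Proposition 2.** Put $h(i)=\rho^i/\beta_i$ and $h(\infty)=0$. For $i\le k$ we have $\mathrm E[\mathbf 1_{T\ge i}\mathbf 1_{T\ge k}]/(\beta_i\beta_k)=1/\beta_i$. Also $M_x=i$ on $[X_i,X_{i+1})$. Averaging over $T$ therefore gives $\mathrm E[\widehat Z]=\mathrm E[\widehat m]=m$ and

$$\mathrm E[\widehat Z^2]=2\int_0^\infty\!\!\int_0^x\mathrm E[\widehat p_x\,h(M_y)]\,dy\,dx .$$

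Let $M'_y=M_y^2+\dots+M_y^N$. As in (4),

$$\mathrm E[\widehat p_x\,h(M_y)]=\mathrm E[\mathbf 1_{\xi_1>x}\,h(M_y)]=p_x\,\mathrm E[h(M'_y)].$$

Suppose $p_y>0$. Since $p_X$ is uniform on $(0,1)$, the integral $t=\int_0^y\mu(du)/p_u$ equals $-\log p_y$. Integrating (3) over $u_i\le y<u_{i+1}$ gives $\mathrm P[M_y^j=i]=p_y\,t^i/i!$. Thus $M'_y$ is Poisson with mean $(N-1)t=\rho Nt$, and

$$\mathrm E[h(M'_y)]=p_y^{N-1}\sum_{i\ge0}\frac{\rho^{2i}(Nt)^i}{i!\,\beta_i}.$$

This proves the general formula. For $\beta_i=e^{-\beta i}$ the right-hand side equals $p_y^{N-1-e^\beta\rho^2N}=p_y^{1-1/\gamma}$, and the value $\gamma=(N+1)/2$ follows by substitution.

Finally, $m^2=2\iint p_xp_y\,dy\,dx$, so

$$\gamma V(\gamma)=2\iint p_x\,p_y\,\gamma\left(p_y^{-1/\gamma}-1\right)dy\,dx .$$

As $\gamma\to\infty$ the integrand decreases to $-p_xp_y\log p_y$. The integral is finite for large $\gamma$ by Theorem 1, so $\gamma V(\gamma)$ converges to $-2\iint p_xp_y\log p_y\,dy\,dx<\infty$. This limit is positive because $0<p_y<1$ on some interval. Hence $V(\frac{N+1}2)/V(N)\to2$. ∎

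**Proof of Proposition 3.** (a) For independent centred variables $Y_j$ and $1\le k\le2$, the inequality of von Bahr and Esseen (1965) states that $\mathrm E|\sum_jY_j|^k\le2\sum_j\mathrm E|Y_j|^k$. Apply it to $Y_j=(\xi_j-m)/N$ and use Corollary 1.

(b) Rescale so that $\mathrm E[X^s]=1$. Markov's inequality gives $p_y^{1-1/N}\le y^{-s\rho}=y^{s-2}$. By item 3,

$$\operatorname{var}[\widehat m]\le\frac2{s-1}\int_0^\infty x^{s-1}p_x\,dx=\frac2{s(s-1)} .$$

For $p_x=1\wedge x^{-s}$, all moments of positive order less than $s$ are finite. However, the double integral in item 3 is at least $\int_1^\infty x^{-s}(x^{s-1}-1)\,dx/(s-1)=\infty$. ∎

## References

von Bahr B, Esseen CG (1965) Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. Ann Math Statist 36:299–303

Blackwell D (1947) Conditional expectation and unbiased sequential estimation. Ann Math Statist 18:105–110

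Bréhier CE, Lelièvre T, Rousset M (2015) Analysis of adaptive multilevel splitting algorithms in an idealized case. ESAIM Probab Stat 19. arXiv:1405.1352

Bréhier CE, Gazeau M, Goudenège L, Lelièvre T, Rousset M (2016) Unbiasedness of some generalized adaptive multilevel splitting algorithms. Ann Appl Probab 26. arXiv:1505.02674

Bücher A, Staud T (2024) On the maximal correlation coefficient for the bivariate Marshall Olkin distribution. arXiv:2409.08661

Casella G, Robert CP (1996) Rao-Blackwellisation of sampling schemes. Biometrika 83:81–94

Chopin N, Robert CP (2010) Properties of nested sampling. Biometrika 97:741–755

Guyader A, Hengartner N, Matzner-Løber E (2011) Simulation and estimation of extreme quantiles and extreme probabilities. Appl Math Optim 64:171–196

Higson E, Handley W, Hobson M, Lasenby A (2018) Sampling errors in nested sampling parameter estimation. Bayesian Anal 13. arXiv:1703.09701

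Huber M, Schott S (2011) Using TPA for Bayesian inference. In: Bayesian Statistics 9. Oxford University Press

Kingman JFC (1993) Poisson Processes. Oxford University Press

McLeish D (2011) A general method for debiasing a Monte Carlo estimator. Monte Carlo Methods Appl 17:301–315

Rhee CH, Glynn PW (2015) Unbiased estimation with square root convergence for SDE models. Oper Res 63:1026–1043

Salomone R, South LF, Drovandi CC, Kroese DP (2018) Unbiased and consistent nested sampling via sequential Monte Carlo. arXiv:1805.03924

Skilling J (2006) Nested sampling for general Bayesian computation. Bayesian Anal 1:833–859

Walter C (2017) Point process-based Monte Carlo estimation. Stat Comput 27:219–236. arXiv:1412.6368 (statement numbers refer to the arXiv version)

Yu Y (2008) On the maximal correlation coefficient. Statist Probab Lett 78:1072–1075
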